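\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}

\title{Deconfounding for General Function Classes\\ without a Model for the Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

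\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for spectral deconfounding concern specific regression models and a hidden confounder that acts on the covariates through a few linear factors. We remove both restrictions when the causal covariates are exchangeable with the remaining ones. The confounder may then have any dimension, strength and functional form. Given the $s$ causal covariates among $p$, and under an overlap condition, we estimate a causal function from an arbitrary bounded class at its usual metric entropy rate plus $\sqrt{s/p}$. The additional term is unavoidable. The estimator minimizes a new convex loss, and we prove that no least squares objective transformed by a matrix computed from the covariates can replace this loss. For additive models, such a matrix does suffice if it is computed from the basis functions. For i.i.d.\ loadings and non-vanishing effects, the causal covariates can also be found from the data, whatever the form of the confounding.
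\end{abstract}

\section{Introduction}
A regression is biased when an unobserved variable influences both the covariates and the response. Spectral deconfounding \cite{Cevid} removes this bias from high-dimensional data by exploiting the traces that the confounder leaves in many covariates. Scheidegger, Guo and B\"uhlmann \cite{SGB} carried the method from linear to sparse additive regression, with a Gaussian linear factor model for the covariates. They closed with the problem of extending it to arbitrary function classes. They also tried nonlinear confounding in simulations, for which they had no theory. We treat these two problems together.

We study the model
\begin{equation}\label{eq_model}
Y=f^0(X_T)+U,
\end{equation}
where $X=(X_1,\ldots,X_p)$ are the covariates, $T\subset\{1,\ldots,p\}$ is the active set, $|T|=s$, and $f^0$ is the causal function. The unobserved variable $U$ collects the confounding effect and the noise. It has finite variance and may depend on $X$ in any way. Some assumption is needed to identify $f^0$. Ours is that the confounding mechanism does not single out the covariates in $T$.

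\subsection{Motivating Example}
Suppose that a hidden variable $H$ acts on the covariates through
\begin{equation}\label{eq_loadings}
X_j=G(H,\theta_j,E_j),\qquad j=1,2,\ldots,
\end{equation}
where $G$ is an unknown measurable function. The loadings $\theta_j$ are i.i.d.\ and are drawn once for the whole data set. The errors $E_j$ are i.i.d., and $(H,U)$, $(\theta_j)$ and $(E_j)$ are independent. All variables take values in standard Borel spaces. The linear factor model with random loadings is the case $X_j=\theta_j^\top H+E_j$. By the Aldous--Hoover theorem \cite{Aldous}, every infinite data array with exchangeable rows and exchangeable columns is a mixture of models of the form \eqref{eq_loadings}.

For instance, let $H$ and $\theta_j$ lie in the unit ball of $\ell_2$, let $X_j=\exp(\theta_j^\top H)E_j$ with standard normal $E_j$, and let $U$ be any square integrable function of $H$ plus noise. The covariance matrix of $X$ is diagonal, and $U$ is uncorrelated with every $X_j$. Yet a nonlinear regression on $X_T$ is in general biased. We will see that $T$ and $f^0$ can be recovered in such models at the same rate as without confounding.

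\subsection{Review of Spectral Deconfounding}
Spectral deconfounding computes a matrix $Q$ from the design matrix $\bX$ and minimizes
\begin{equation}\label{eq_QLS}
\|Q(\bY-f(\bX))\|_2^2/n+\mathrm{pen}(f)
\end{equation}
over a function class. The usual choices, the trim transformation \cite{Cevid} and the Lava transformation \cite{Lava}, shrink the large singular values of $\bX$. Under a linear factor model, convergence rates are known for linear regression \cite{Cevid,DDL} and for additive models \cite{SGB}. A related method covers models with a known link function \cite{WangShah}.

The objective \eqref{eq_QLS} was proposed for general classes in \cite{SGB} and has since been used for random forests \cite{Ulmer} and boosting \cite{Nava}. The theory in \cite{Ulmer} bounds the confounding term in the objective under a linear factor model. The work \cite{Nava} proves asymptotic unbiasedness for linear base learners under a spectral separation condition, and it proposes kernel random effects for nonlinear confounding.

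\subsection{Additional Related Work}
Nonlinear latent variable models are used for adjustment in \cite{WangBlei,Grimmer,Adams}. These works require that the confounder can be recovered from the covariates, and \cite{DAmour} describes the obstacles to identification. We do not assume that $H$ can be recovered.

Treating the covariate of interest as a random member of a larger collection is an established idea. Versions of it underlie the sensitivity analysis of \cite{Altonji}, the design-based view of synthetic controls \cite{Bottmer} and the use of independent causal mechanisms to detect confounding \cite{Janzing}. We were also guided by the fact that, for a random Gaussian code, additive noise of any distribution is no worse than Gaussian noise of the same power \cite{Lapidoth}.

Our loss uses entropy penalization over a convex hull, as studied in \cite{Koltchinskii}. The transformation that we use for additive models is a Lava or mixed model transformation \cite{Lava,Kang,Nava} with an additive kernel, and only its analysis is new. The selection step is a leave-one-covariate-out comparison \cite{Lei}.

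\subsection{Our Contribution and Outline}
Our main result is Theorem \ref{thm_main}. For any class of $N$ bounded functions of $X_T$, it bounds the estimation error by a multiple of
$$\text{approximation error}+\sqrt{\frac{\log N}{n}}+\sqrt{\frac sp}.$$
The confounder enters only through the variance of $U$ and an overlap constant. No factor structure, smoothness, spectral gap or tail condition is assumed. The last term cannot be improved (Theorem \ref{thm_lower}).

The problem posed in \cite{SGB} thus has an answer in two parts. General function classes can be deconfounded, but in this generality \eqref{eq_QLS} is inconsistent for every choice of $Q$ (Theorem \ref{thm_linear}). For additive models, \eqref{eq_QLS} with a suitable $Q$ attains the optimal rate (Theorem \ref{thm_add}). These results take $T$ as given. Finding $T$ requires only a qualitative form of dense confounding, which holds automatically in \eqref{eq_loadings}. This leads to Corollary \ref{cor_final}, in which $T$ is unknown.

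Section \ref{sec_method} describes the method and Section \ref{sec_theory} states the results. The proofs are in the appendix.

\subsection{Notation and Conventions}
The law $P$ of $(X,U)$ will itself be random. We write $\E_P$, $\Prob_P$, $\Var_P$ and $\sd_P$ when $P$ is held fixed, and $\E$ and $\Prob$ otherwise. Since $f^0$ is identified only up to a constant, we measure errors by $\|f\|=\sd_P(f(X_T))$. For $u,v\in\R^n$, $\ip uv$ is the empirical covariance and $\|v\|_n^2=\ip vv$. This is an inner product on $\R^n$ modulo constant vectors, and gradients refer to it. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The submatrix of $\bX$ with columns in $S$ is $\bX_S$, and functions are applied to it row by row. The letters $c$ and $C$ denote positive universal constants.

\section{Model and Method}\label{sec_method}
\begin{assumption}[Exchangeability]\label{ass_exch}
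The distribution of the random law $P$ is invariant under permutations of $X_1,\ldots,X_p$. Given $P$, the $n$ rows of $(\bX,\bU)$ are i.i.d.\ from $P$, and $\sigma^2=\Var_P(U)<\infty$. The set $T$ and the function $f^0$ are not random, and $p\ge2s$.
\end{assumption}
We observe $\bX$ and $\bY=f^0(\bX_T)+\bU$. Assumption \ref{ass_exch} holds in model \eqref{eq_loadings}, where $P$ is the law given the loadings. It also holds for \emph{every} fixed law of $(X,U)$ with $\Var(U)<\infty$ once the covariates are relabelled uniformly at random. In that case, it only says that the active set is placed at random.

We first describe the estimator for a given $T$. Let $\F$ be a class of $N\ge2$ functions of $s$ covariates with values in $[-1/2,1/2]$, typically a cover of an infinite class. Put $\D=\{f-f':f,f'\in\F\}$ and $m=\lfloor p/s\rfloor$. Fix disjoint ordered blocks $S_1=T,S_2,\ldots,S_m$ of $s$ covariates each, and let
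$$\varepsilon=\left(\frac{\log N}{n}+\frac1m\right)^{1/2}.$$
For each block $l$ and each $d\in\D$, let $g_{l,d}\in\R^n$ be the vector $d(\bX_{S_l})$, empirically centered and divided by $\max(\|d(\bX_{S_l})\|_n,\varepsilon)$. We define the loss of a residual vector $v$ by
\begin{equation}\label{eq_loss}
L(v)=\min_\pi\Bigg\{\frac12\Big\|v-\frac1\varepsilon\sum_{l=2}^m\sum_{d\in\D}\pi_{l,d}\,g_{l,d}\Big\|_n^2+\frac{\KL(\pi)}{n\varepsilon^2}\Bigg\}.
\end{equation}
Here $\pi$ ranges over the probability vectors on $\{2,\ldots,m\}\times\D$, and $\KL(\pi)$ is the Kullback--Leibler divergence of $\pi$ from the uniform distribution. The function $L$ is convex. The estimator is
\begin{equation}\label{eq_est}
\hat f\in\arg\min_{f\in\F}L\big(\bY-f(\bX_T)\big).
\end{equation}

\subsection{Some Intuition}
Regress any vector $\bU$ on many columns with a ridge penalty. The residual has small correlation with the columns on average, even if the fit is poor. By exchangeability, it then has small correlation with the causal columns. This is all that the analysis of least squares needs from the noise, so the confounding effect does not have to be estimated.

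For a general class, the correlation must be small for all of the exponentially many functions in $\D$ at once. The entropy penalty achieves this by moving weight to the functions that are most correlated with the residual. The Hessian of $L$ is $(I+\operatorname{Cov}_\pi(g))^{-1}$ at the optimal $\pi$, so $L$ is locally a Lava loss whose transformation depends on the residual. The main difficulty is to show that such an adaptive adjustment does not also remove the signal.

\section{Theory}\label{sec_theory}
We start with a bound that needs only Assumption \ref{ass_exch}. It involves the overlap constant
\begin{equation}\label{eq_tau}
\tau=\min_{d\in\D,\ \|d\|>0}\frac{\E_P\big[\sd_P(d(X_T)\mid U,X_{T^c})\big]}{\|d\|}\in[0,1],
\end{equation}
with $\tau=1$ if there is no such $d$. It measures how much variation remains in the causal covariates once $U$ and the other covariates are fixed, and it takes the place of the compatibility constant in \cite{SGB}.

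\begin{theorem}\label{thm_main}
Under Assumption \ref{ass_exch}, there is a random variable $w=w(P)\ge0$ with $\E w=1$, which does not depend on $f^0$, such that whenever $\tau>0$, the estimator \eqref{eq_est} satisfies
$$\E_P\|\hat f-f^0\|\le\frac{C}{\tau^4}\left\{\min_{f\in\F}\|f-f^0\|+(1+\sigma^2+w)\left(\sqrt{\frac{\log N}{n}}+\sqrt{\frac sp}\right)\right\}.$$
\end{theorem}
The proof is in Appendix \ref{app_main}. Suppose that $f^0$ lies in a class that can be covered by $\exp(n\varepsilon_n^2)$ balls of radius $\varepsilon_n$. Taking the centers as $\F$ gives the rate $\varepsilon_n+\sqrt{s/p}$. For rich classes, the smallest such $\varepsilon_n$ is the minimax rate of regression with independent Gaussian noise \cite{YangBarron}. Any entropy bound, for example for smooth functions, trees or neural networks, can be inserted here. The estimator uses neither $\sigma$ nor $\tau$.

\begin{remark}
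For a fixed law of $(X,U)$, Markov's inequality gives $w\le1/\gamma$ for all but a fraction $\gamma$ of the labellings of the covariates. Also, $T$ may be any preassigned set that contains the active covariates, with $\F$ a class of sparse functions on $T$.
\end{remark}

The next result shows that \eqref{eq_loss} cannot be replaced by a spectral transformation.

\begin{theorem}\label{thm_linear}
Let $s=1$, let $n$ be large enough and let $p\ge2$. There is a class $\F=-\F$ with $N=2n^5$ that has the following property. For every rule that assigns a nonzero matrix $Q$ to $\bX$, there are $f^0\in\F$ and a permutation invariant law $P$ with $\sigma=2$ and $\tau\ge\sqrt3/2$ such that, with probability at least $1/100$, every minimizer $\tilde f$ of \eqref{eq_QLS} over $\F$ satisfies $\|\tilde f-f^0\|\ge1/\sqrt2$. This holds for any penalty with $\mathrm{pen}(f)=\mathrm{pen}(-f)$.
\end{theorem}
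The proof is in Appendix \ref{app_linear}. For $p\ge n$, the estimator \eqref{eq_est} has error of order $\sqrt{\log n/n}$ in the same example.

\subsection{The Overlap Constant}
In model \eqref{eq_loadings}, overlap follows from the usual positivity condition.

\begin{assumption}\label{ass_pos}
There are a probability measure $\mu$ on $\R$ and finite positive measurable functions $\underline c$ and $\overline c$ such that, almost surely, the law of $X_j$ given $(H,\theta_j)$ is at least $\underline c(H,\theta_j)\mu$, and the law of $X_j$ given $\theta_j$ is at most $\overline c(\theta_j)\mu$.
\end{assumption}

\begin{lemma}\label{lem_pos}
In model \eqref{eq_loadings}, Assumption \ref{ass_pos} implies that, for every class $\F$ and every $p$,
$$\tau\ge\E_P\prod_{j\in T}\big(\underline c(H,\theta_j)/\overline c(\theta_j)\big)^{1/2}>0.$$
\end{lemma}
The proof is in Appendix \ref{app_pos}. Assumption \ref{ass_pos} holds for covariates with finitely many values, such as genotypes, if every value has positive conditional probability. It holds for $X_j=G_0(H,\theta_j)+E_j$ with Gaussian $E_j$ and any measurable $G_0$, after clipping $X_j$ to a bounded interval. The same is true for the motivating example. In these two cases, $f^0$ must be a function of the clipped covariates.

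\subsection{Additive Models}\label{sec_add}
Now let $X\in[0,1]^p$ and $f^0(X_T)=\sum_{j\in T}f_j^0(X_j)$ with $\int_0^1f_j^0=0$. The intercept is part of $U$. Let $b(\cdot)$ be a vector of $K$ orthonormal functions in $L_2[0,1]$ that integrate to zero. Let $B_j\in\R^{n\times K}$ have rows $b(x_{i,j})^\top$, and put $B_T=(B_j)_{j\in T}$. We compute the transformation from the basis functions,
\begin{equation}\label{eq_Q}
Q=\Big(I_n+\lambda\sum_{j=1}^pB_jB_j^\top\Big)^{-1/2},\qquad\lambda=\frac1{\max(n,pK)},
\end{equation}
and set $\hat\beta=\arg\min_\beta\|Q(\bY-B_T\beta)\|_2^2$ and $\hat f_j=b^\top\hat\beta_j$.

\begin{assumption}\label{ass_add}
There are constants $C_0,\tau_0,\alpha>0$ such that the following hold almost surely.
\begin{enumerate}
\item Each $X_j$ has a density bounded by $C_0$, and $\E_PU^2\le C_0$.
\item $\E_P\Var_P\big(\sum_{j\in T}h_j(X_j)\mid X_{T^c}\big)\ge\tau_0\sum_{j\in T}\int_0^1h_j^2$ for all $h_j\in L_2[0,1]$ with $\int_0^1h_j=0$.
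\item $\sup_x\|b(x)\|_2^2\le C_0K$, and $\|f_j^0-b^\top\beta_j^*\|_{L_2[0,1]}\le C_0K^{-\alpha}$ for some $\beta_j^*\in\R^K$, $j\in T$.
\end{enumerate}
\end{assumption}
Assertion (3) holds for piecewise polynomials and components of H\"older smoothness $\alpha$. Assertion (2) concerns only the observed covariates. After transformation to uniform marginals, it holds for every Gaussian design whose correlation matrix is at least $\tau_0I_p$, which includes the designs in \cite{SGB}. To see this, write the standardized vector as a Gaussian vector plus independent $\mathcal N(0,\tau_0I_p)$ noise and condition on the former. The maximal correlation between a coordinate and its noisy version is $\sqrt{1-\tau_0}$ \cite{Lancaster}, which gives (2).

\begin{theorem}\label{thm_add}
Suppose that Assumptions \ref{ass_exch} and \ref{ass_add} hold, $K\asymp n^{1/(2\alpha+1)}$ and $sK=o(\sqrt n)$. Then
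\begin{equation}\label{eq_addrate}
\sum_{j\in T}\|\hat f_j-f_j^0\|_{L_2[0,1]}^2=O_{\Prob}\Big(s\,n^{-2\alpha/(2\alpha+1)}+\frac sp\Big).
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app_add}.

\subsection{Finding the Active Set and Overall Implications}\label{sec_select}
Exchangeability alone does not identify $T$. If the covariates are i.i.d., $f^0=\phi(X_j)$ and $U=\phi(X_{j'})$ for a random index $j'$, the data cannot distinguish $j$ from $j'$. We therefore need some form of dense confounding, but no rate has to be attached to it.

Let the covariates be real valued. Let $\Psi$ consist of the indicators $1\{x_j\le t_j\text{ for all }j\in S\}$ with $|S|\le k$ and rational $t_j$. We take $k=s$ in general and $k=1$ for additive models. Let $\K(M)$ be the set of finite linear combinations of elements of $\Psi$ whose coefficients have $\ell_1$-norm at most $M$. Define $\K_{-j}(M)$ in the same way from the elements with $j\notin S$. The importance of covariate $j$ is
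$$\hat I_j=\inf_{u\in\K_{-j}(M)}\frac1n\|\bY-u(\bX)\|_2^2-\inf_{u\in\K(M)}\frac1n\|\bY-u(\bX)\|_2^2.$$

\begin{assumption}\label{ass_dense}
For some $\kappa>0$, the following hold, with distances in $L_2(P)$.
\begin{enumerate}
\item $U=V+U_\perp$, where $U_\perp$ is orthogonal to all elements of $\Psi$, and $V$ is within $\kappa/8$ of $\K_{-j}(M/2)$ for every $j$.
\item $f^0(X_T)$ is within $\kappa/8$ of $\K_{-j}(M/2)$ for every $j\notin T$.
\item $f^0(X_T)$ has distance at least $\kappa$ from $\K_{-j}(\infty)$ for every $j\in T$.
\end{enumerate}
\end{assumption}
Assertion (1) says that no single covariate is indispensable for explaining $U$. Assertion (3) is a lower bound on the causal effects.

\begin{theorem}\label{thm_select}
If $P$ satisfies Assumption \ref{ass_dense}, then
$$\Prob_P\big(\{j:\hat I_j>\kappa^2/4\}\ne T\big)\le\frac{CM\big(M+(\E_PY^2)^{1/2}\big)}{\kappa^2}\sqrt{\frac{k\log(pn)}{n}}.$$
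\end{theorem}

\begin{lemma}\label{lem_dense}
Consider model \eqref{eq_loadings} with any real valued $G$, and fix $k$. For almost all loadings and every $\kappa>0$, assertion (1) of Assumption \ref{ass_dense} holds for all sufficiently large $M$ and $p$.
\end{lemma}

Let $\hat T$ consist of the $s$ covariates with the largest $\hat I_j$. If $\kappa$ is known instead of $s$, one can threshold at $\kappa^2/4$. We apply the estimators above with $\hat T$ in place of $T$, on the same data.

\begin{corollary}\label{cor_final}
Consider model \eqref{eq_loadings} with a fixed real valued $G$, fixed laws of $(H,U)$, $\theta_j$ and $E_j$, and $\E U^2<\infty$. Let $n,p\to\infty$, and choose $M$ with $M/s\to\infty$ and $M^4\log(pn)/n\to0$.
\begin{enumerate}
\item Let $s$ be fixed and let Assumption \ref{ass_pos} hold. Let $f^0$ be a fixed bounded function that, as an element of $L_2(\mu^s)$, depends on each of its arguments. Suppose that $\log N\le n\varepsilon_n^2$ and that $f^0$ is within $\varepsilon_n$ of $\F$ in $L_2(\mu^s)$. Then $\Prob(\hat T=T)\to1$ and
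$$\sd_P\big(\hat f(X_{\hat T})-f^0(X_T)\big)=O_{\Prob}(\varepsilon_n+p^{-1/2}).$$
\item Let the conditions of Theorem \ref{thm_add} hold, where $s$ may grow. Suppose that the components $f_j^0$, $j\in T$, have uniformly bounded total variation and $L_2[0,1]$-norms bounded away from zero. Then $\Prob(\hat T=T)\to1$ and \eqref{eq_addrate} holds.
\end{enumerate}
\end{corollary}
These three results are proved in Appendix \ref{app_select}. As an example, suppose that $p\gtrsim n$ and $\log p=o(n)$. An $\alpha$-smooth function of $s$ unknown bounded covariates, with arbitrary interactions, is then estimated at the classical rate $n^{-\alpha/(2\alpha+s)}$ \cite{Stone} under every confounding mechanism \eqref{eq_loadings} that satisfies positivity.

\subsubsection{Discussion of the Convergence Rate}
The terms $\varepsilon_n$ and $sn^{-2\alpha/(2\alpha+1)}$ are already needed without confounding \cite{YangBarron,Raskutti}. The remaining term is the price of confounding.

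\begin{theorem}\label{thm_lower}
Let $p\ge\max(2s,s^2)$. There are a class $\F$ of $2^s$ affine functions and a random law $P$ satisfying Assumption \ref{ass_exch}, with $X$ uniform on $[0,1]^p$, $\E_PU^2\le2$ and $\tau\ge c$, such that for every $n$ and every estimator $\tilde f$, even one that knows $T$,
$$\max_{f^0\in\F}\Prob\Big(\|\tilde f-f^0\|^2\ge\frac{s}{96p}\Big)\ge\frac18.$$
\end{theorem}
The proof is in Appendix \ref{app_lower}. The example also satisfies Assumption \ref{ass_add} with a piecewise linear basis, so it applies to both Theorem \ref{thm_main} and Theorem \ref{thm_add}.

For $\alpha=2$, $p\gtrsim n$ and $s=o(n^{3/10})$, Theorem \ref{thm_add} bounds the sum of the component errors by $sn^{-2/5}$. The corresponding bound in \cite{SGB} is $s^2(\log p/n)^{2/5}$ for $s\ll(n/\log p)^{1/10}$, under Gaussian linear confounding. The two results are not nested, because \cite{SGB} needs neither exchangeability nor a lower bound on the effects.

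\section{Discussion}
Under exchangeability and overlap, hidden confounding of any form adds only $\sqrt{s/p}$ to the entropy rate of a bounded function class. The linear factor model is therefore not needed for deconfounding. For additive models, the practical change is small: the transformation is computed from the basis expansion instead of from $\bX$.

The results have three limitations. First, exchangeability fails if the confounder acts specifically on the causal covariates, and model \eqref{eq_model} does not allow the confounder to modify the causal effect. Second, Corollary \ref{cor_final} is not uniform in $G$, and it requires effects that do not vanish and knowledge of $s$ or $\kappa$. Third, the program \eqref{eq_loss} has up to $mN^2$ variables. Unlike the estimator of Section \ref{sec_add}, it is not an efficient algorithm for large classes. We do not know whether boosting can approximate it without a loss in the rate.

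\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_main}
We will use that $\|g_{l,d}\|_n\le1$, that the entries of $g_{l,d}$ are at most $2/\varepsilon$ in absolute value, and that
\begin{equation}\label{eq_eps}
\frac1{n\varepsilon}\le\frac{\varepsilon}{\log N},\qquad\frac1{m\varepsilon}\le\varepsilon.
\end{equation}
Define the smooth convex function
$$\Phi(r)=\frac1{n\varepsilon^2}\log\Bigg(\frac1{(m-1)|\D|}\sum_{l=2}^m\sum_{d\in\D}\exp\big(n\varepsilon\ip{g_{l,d}}r\big)\Bigg).$$
Its gradient is $\varepsilon^{-1}\sum_{l\ge2,d}\pi_{l,d}(r)g_{l,d}$, with Gibbs weights $\pi_{l,d}(r)\propto\exp(n\varepsilon\ip{g_{l,d}}r)$ that sum to one. In \eqref{eq_loss}, write $\|y\|_n^2/2=\max_r\{\ip ry-\|r\|_n^2/2\}$. The minimax theorem and the Gibbs variational formula then give
\begin{equation}\label{eq_dual}
L(v)=\max_r\Big\{\ip rv-\frac12\|r\|_n^2-\Phi(r)\Big\}.
\end{equation}
The unique maximizer $r(v)$ solves $r+\nabla\Phi(r)=v$ and equals $\nabla L(v)$. Since $\nabla\Phi$ is monotone,
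\begin{equation}\label{eq_lip}
\|r(v)-r(v')\|_n\le\|v-v'\|_n.
\end{equation}
From now on, $r=r(\bU)$. This vector is measurable with respect to the $\sigma$-field $\G$ generated by $\bU$ and $\bX_{T^c}$.

\subsection{Two Lemmas}
The first lemma shows that $r$ has little correlation with the functions of the causal block.

\begin{lemma}\label{lem_score}
There is a function $W_1\ge0$ of $(\bX,\bU)$ with $\E W_1=1$ such that
$$\rho:=\max_{d\in\D}|\ip{g_{1,d}}r|\le\varepsilon\big(\|\bU\|_n^2/2+2+4W_1\big).$$
\end{lemma}
\begin{proof}
Define $\Phi^*$ like $\Phi$, but with the average over all $m$ blocks. Let $r^*$ maximize $\ip\cdot\bU-\|\cdot\|_n^2/2-\Phi^*$, let $\pi^*$ be its Gibbs weights, and put $W_l=m\sum_d\pi^*_{l,d}$. Permuting the blocks leaves $r^*$ unchanged and permutes the $W_l$. Since $\sum_lW_l=m$, Assumption \ref{ass_exch} gives $\E W_1=1$.

The objective vanishes at zero, so $\Phi^*(r^*)\le\ip{r^*}\bU-\|r^*\|_n^2/2\le\|\bU\|_n^2/2$. By the definition of the weights,
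$$\exp\big(n\varepsilon\ip{g_{1,d}}{r^*}-n\varepsilon^2\Phi^*(r^*)\big)=m|\D|\pi^*_{1,d}\le N^2W_1.$$
We take logarithms and use $\log W_1\le W_1$, $\log N\ge1/2$ and \eqref{eq_eps} to get
$$\ip{g_{1,d}}{r^*}\le\varepsilon\big(\|\bU\|_n^2/2+2+2W_1\big).$$

It remains to compare $r^*$ with $r$. Let $\bar g_1$ and $\bar g_{-1}$ be the conditional means of $g_{l,d}$ under $\pi^*$ given $l=1$ and given $l\ge2$. Then
$$e:=\nabla\Phi^*(r^*)-\nabla\Phi(r^*)=\frac{W_1}{m\varepsilon}(\bar g_1-\bar g_{-1}),$$
so $\|e\|_n\le2\varepsilon W_1$. The equation $r^*+\nabla\Phi^*(r^*)=\bU$ says that $r^*=r(\bU-e)$. By \eqref{eq_lip}, $\|r-r^*\|_n\le2\varepsilon W_1$. The claim follows because $\|g_{1,d}\|_n\le1$ and $g_{1,-d}=-g_{1,d}$.
\end{proof}

The second lemma shows that the loss retains the signal. We use the following consequence of Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Talagrand}. If $z\in\R^n$ has independent coordinates, each confined to an interval of length $2$, and $\mathcal C\subset\R^n$ is closed and convex, then for $u>0$,
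\begin{equation}\label{eq_tal}
\Prob(z\in\mathcal C)\,\Prob\Big(\min_{z'\in\mathcal C}\|z-z'\|_2>u\Big)\le e^{-u^2/16}.
\end{equation}

\begin{lemma}\label{lem_curv}
Let $d\in\D$ with $\delta=\|d\|>0$, and put $\bd=d(\bX_T)$. With $\Prob_P$-probability at least $1-C\exp(-cn\tau^4\delta^2)$,
\begin{equation}\label{eq_curv}
\|\bd\|_n\le2\delta\quad\text{and}\quad L(\bU+\bd)-L(\bU)\ge\ip r\bd+\frac{\tau^4\delta^2}{768}.
\end{equation}
\end{lemma}
\begin{proof}
Define
$$R(y)=\frac12\|y\|_n^2+\Phi(r+y)-\Phi(r)-\ip{\nabla\Phi(r)}y,\qquad y\in\R^n.$$
This function is convex, nonnegative and determined by $\G$. Inserting $r+y$ into \eqref{eq_dual} and using $\bU-r=\nabla\Phi(r)$ gives, for every $y$,
\begin{equation}\label{eq_test}
L(\bU+\bd)\ge L(\bU)+\ip r\bd+\ip y\bd-R(y).
\end{equation}
We construct a vector $y$ that is correlated with $\bd$ and has small $R(y)$.

\emph{Step 1: a direction correlated with $\bd$.} Let $d_i$ be the $i$th entry of $\bd$ minus $\E_Pd(X_T)$, and let $v_i=\Var_P(d_i\mid\G)$. Put
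$$z_i=\min(1,\delta/\sqrt{v_i})\,\big(d_i-\E_P[d_i\mid\G]\big).$$
Given $\G$, the $z_i$ are independent and centered, have variance at most $\delta^2$, and lie in intervals of length $2$. Without conditioning, the pairs $(z_i,d_i)$ are i.i.d.\ under $P$, with $|z_i|,|d_i|\le2$. For $x\ge0$, we have $\min(x^2,\delta x)\ge\tau\delta x-\tau^2\delta^2/4$. Hence, by \eqref{eq_tau},
$$\E_P[z_id_i]=\E_P\min(v_i,\delta\sqrt{v_i})\ge\tfrac34\tau^2\delta^2.$$
The variables $z_id_i$ and $d_i^2$ are bounded by $4$ and have variance at most $4\delta^2$. By the inequalities of Bernstein and Hoeffding, with probability at least $1-C\exp(-cn\tau^4\delta^2)$,
$$\frac1n\sum_iz_id_i\ge\frac{\tau^2\delta^2}2,\qquad\frac1n\sum_id_i^2\le4\delta^2,\qquad\Big|\frac1n\sum_iz_i\Big|\le\frac{\tau\delta}2,\qquad\Big|\frac1n\sum_id_i\Big|\le\frac{\tau\delta}2.$$
On this event, $\ip z\bd\ge\tau^2\delta^2/4$ and $\|\bd\|_n\le2\delta$.

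\emph{Step 2: the mean of $R$ in this direction.} Let $t=\tau^2/48$. For $g=g_{l,d'}$ with $l\ge2$ and $d'\in\D$, we have $n\varepsilon\ip g{tz}=\sum_i\varepsilon tg_iz_i$, because $g$ is centered. Each summand is at most $4t\le1$ in absolute value. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\E_P\big[\exp(n\varepsilon\ip g{tz})\mid\G\big]\le\exp\Big(\varepsilon^2t^2\delta^2\sum_ig_i^2\Big)\le\exp(n\varepsilon^2t^2\delta^2).$$
Moreover,
$$\Phi(r+tz)-\Phi(r)=\frac1{n\varepsilon^2}\log\sum_{l\ge2,d'}\pi_{l,d'}(r)\exp\big(n\varepsilon\ip{g_{l,d'}}{tz}\big),$$
and the weights are $\G$-measurable. By Jensen's inequality, the conditional mean of this difference is at most $t^2\delta^2$. The linear term of $R(tz)$ has conditional mean zero. Therefore $\E_P[R(tz)\mid\G]\le\frac32t^2\delta^2$.

\emph{Step 3: correcting the direction.} By Markov's inequality, the closed convex set $\mathcal C=\{x:R(tx)\le3t^2\delta^2\}$ contains $z$ with conditional probability at least $1/2$. We apply \eqref{eq_tal} given $\G$, with $u=\sqrt n\tau^2\delta/16$. With probability at least $1-2\exp(-cn\tau^4\delta^2)$, there is $z'\in\mathcal C$ with $\|z-z'\|_n\le\tau^2\delta/16$. Together with Step 1, this gives $\ip{z'}\bd\ge\tau^2\delta^2/8$. For $y=tz'$, we obtain
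$$\ip y\bd-R(y)\ge\frac{t\tau^2\delta^2}8-3t^2\delta^2=\frac{\tau^4\delta^2}{768},$$
and \eqref{eq_test} yields the claim.
\end{proof}

\subsection{Conclusion of the Proof}
Let $\delta_0$ be the largest $\|d\|$ among the $d\in\D$ for which \eqref{eq_curv} fails, with $\delta_0=0$ if there is none. By Lemma \ref{lem_curv} and a union bound, $\Prob_P(\delta_0>u)\le CN^2\exp(-cn\tau^4u^2)$. Integrating gives $\E_P\delta_0\le C\tau^{-2}\varepsilon$.

Let $f^*$ minimize $\|f-f^0\|$ over $\F$. Put $\ba=(f^0-f^*)(\bX_T)$, $d=f^*-\hat f$, $\bd=d(\bX_T)$ and $\delta=\|d\|$. By the definition of $\hat f$, and because $\nabla L$ is $1$-Lipschitz,
$$0\ge L(\bU+\ba+\bd)-L(\bU+\ba)\ge L(\bU+\bd)-L(\bU)-\|\ba\|_n\|\bd\|_n.$$
If $\delta>\max(\delta_0,\varepsilon)$, then \eqref{eq_curv} holds and $|\ip r\bd|\le\rho\max(\|\bd\|_n,\varepsilon)\le2\rho\delta$. It follows that $\tau^4\delta^2/768\le2\delta(\rho+\|\ba\|_n)$. In all cases,
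$$\delta\le\delta_0+\varepsilon+1536\,\tau^{-4}(\rho+\|\ba\|_n).$$
We take expectations given $P$ and use $\E_P\|\ba\|_n\le\|f^*-f^0\|$, $\E_P\|\bU\|_n^2\le\sigma^2$ and Lemma \ref{lem_score}. Since $\|\hat f-f^0\|\le\delta+\|f^*-f^0\|$ and $1/m\le2s/p$, the theorem follows with $w=\E_PW_1$.\qed

\section{Proof of Theorem \ref{thm_add}}\label{app_add}
Constants in this section may depend on $C_0$, $\tau_0$ and $\alpha$. Put
$$D=sK,\qquad W=Q^2,\qquad W_0=\Big(I_n+\lambda\sum_{j\notin T}B_jB_j^\top\Big)^{-1},\qquad J=B_T^\top W_0B_T.$$

\emph{Step 1: a lower bound for $J$.} Write $B_T=\bar B+Z$ with $\bar B=\E_P[B_T\mid\bX_{T^c}]$. Given $P$ and $\bX_{T^c}$, the rows $z_i$ of $Z$ are independent and centered, and $\|z_i\|_2^2\le4C_0D$. Let $\Gamma_i$ be their conditional covariance matrices. Given $P$, the $\Gamma_i$ are i.i.d., with $\tr\Gamma_i\le C_0D$ and $\E_P\Gamma_i\succeq\tau_0I_D$ by assertion (2). Chebyshev's inequality in the Frobenius norm gives
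$$\sum_i\Gamma_i\succeq\big(n\tau_0-O_{\Prob}(\sqrt nD)\big)I_D.$$
Let $\Pi$ be the orthogonal projection onto the column space of $W_0^{1/2}\bar B$, and let $A=W_0^{1/2}(I_n-\Pi)W_0^{1/2}$. Then $0\preceq A\preceq W_0\preceq I_n$, $A\bar B=0$ and $\tr(W_0-A)\le D$. In particular, $J\succeq Z^\top AZ$. Also $(W_0)_{ii}\ge1/(W_0^{-1})_{ii}\ge1/(1+C_0)$, because $\lambda\le1/(pK)$. Hence
$$\sum_iA_{ii}\Gamma_i\succeq\frac1{1+C_0}\sum_i\Gamma_i-C_0D^2I_D.$$
The difference $Z^\top AZ-\sum_iA_{ii}\Gamma_i$ is the sum of the matrices $A_{ii}(z_iz_i^\top-\Gamma_i)$ and $A_{ii'}(z_iz_{i'}^\top+z_{i'}z_i^\top)$, $i<i'$. These are conditionally centered and uncorrelated. The expected squared Frobenius norm of their sum is therefore $O(D^2\|A\|_F^2)=O(D^2n)$. As $D=o(\sqrt n)$, we conclude that $J\succeq n\tau_0I_D/(2+2C_0)$ with probability tending to one.

\emph{Step 2: the error.} From $W^{-1}=W_0^{-1}+\lambda B_TB_T^\top$, we get $WB_T=W_0B_T(I_D+\lambda J)^{-1}$ and thus $(B_T^\top WB_T)^{-1}=J^{-1}+\lambda I_D$. This matrix has operator norm $O_{\Prob}(1/n)$ by Step 1 and $\lambda\le1/n$. Let $\ba_j$ be the vector of values of $f_j^0-b^\top\beta_j^*$ on the $j$th column of $\bX$, and let $v_j=\bU+\sum_{l\in T\setminus\{j\}}\ba_l$. Then $\bY-B_T\beta^*=v_j+\ba_j$ for every $j\in T$, so
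\begin{equation}\label{eq_adderr}
\|\hat\beta-\beta^*\|_2^2\le O_{\Prob}(n^{-2})\sum_{j\in T}\big(\|B_j^\top Wv_j\|_2^2+\|B_j\|_{op}^2\|\ba_j\|_2^2\big).
\end{equation}

\emph{Step 3: the two sums.} For every $v\in\R^n$,
$$\sum_{l=1}^p\|B_l^\top Wv\|_2^2=\frac1\lambda v^\top(W-W^2)v\le\frac{\|v\|_2^2}{4\lambda}.$$
Swapping column $j\in T$ with a column $l\notin T$ changes neither $W$ nor $v_j$. Assumption \ref{ass_exch} therefore gives
$$\E\|B_j^\top Wv_j\|_2^2\le\frac{\E\|v_j\|_2^2}{4\lambda(p-s+1)}=O\Big(n(1+s^2K^{-2\alpha})\max(K,n/p)\Big).$$
Here $s^2K^{-2\alpha}=o(nK^{-2\alpha-2})=o(1)$. Next, $\E\|\ba_j\|_2^2=O(nK^{-2\alpha})$. Finally, $\E_PB_j^\top B_j\preceq C_0nI_K$ and $\E_P\|B_j^\top B_j-\E_PB_j^\top B_j\|_F^2\le C_0^2nK^2$. Thus $\max_{j\in T}\|B_j\|_{op}^2\le2C_0n$ outside an event of probability at most $sK^2/n=o(1)$.

Inserting these bounds into \eqref{eq_adderr} gives $\|\hat\beta-\beta^*\|_2^2=O_{\Prob}(sK/n+s/p+sK^{-2\alpha})$. Adding the approximation error proves the theorem.\qed

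\section{Proofs for Section \ref{sec_select}}\label{app_select}
\subsection{Proof of Theorem \ref{thm_select}}
Define $I_j$ like $\hat I_j$, with $\E_P$ in place of the sample mean. For $u\in\K(M)$, assertion (1) shows that $\E_P(Y-u)^2$ equals $\E_P(f^0+V-u)^2$ plus a constant that does not depend on $u$.

For $j\notin T$, the distance from $f^0+V$ to $\K_{-j}(M)$ is at most $\kappa/4$, and so is its distance to $\K(M)$. For $j\in T$, the distance to $\K_{-j}(M)$ is at least $7\kappa/8$, by assertions (1) and (3). Hence $I_j\le\kappa^2/16$ for $j\notin T$ and $I_j\ge45\kappa^2/64$ for $j\in T$.

Let $P_n$ be the empirical measure. Then $|\hat I_j-I_j|\le2\Delta$ for all $j$, where
$$\Delta=2M\sup_{\psi\in\Psi}|(P_n-P)(Y\psi)|+M^2\sup_{\psi,\psi'\in\Psi}|(P_n-P)(\psi\psi')|.$$
The selection is thus correct if $\Delta\le\kappa^2/16$. On any sample, $\Psi$ produces at most $(p(n+1))^k$ distinct vectors. Symmetrization and the maximal inequality for finitely many Rademacher sums give
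$$\E_P\Delta\le CM\big(M+(\E_PY^2)^{1/2}\big)\sqrt{k\log(pn)/n}.$$
Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma \ref{lem_dense}}
For rational $t$, let $F_{j,t}=\Prob_P(X_j\le t\mid H)$. As functions of the loadings, $F_{1,t},F_{2,t},\ldots$ are i.i.d.\ elements of the separable space $L_2(H)$. Almost surely, each of them lies in the support of their law, and every ball of positive mass in a countable base is visited infinitely often. Hence, for almost all loadings, the following holds for all $j$ and $t$: every neighborhood of $F_{j,t}$ contains $F_{l,t}$ for infinitely many $l$. We fix such loadings.

Let $\Psi_\infty$ be the set $\Psi$ formed from the whole infinite sequence of covariates. For $\psi\in\Psi_\infty$, conditional independence gives $\E_P[\psi\mid H]=\prod_{j\in S}F_{j,t_j}$. Let $V$ be the orthogonal projection of $U$ onto the closed span of these conditional expectations. Since $X$ and $U$ are independent given $H$,
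$$\E_P[(U-V)\psi]=\E_P\big[(U-V)\E_P[\psi\mid H]\big]=0.$$

Fix $\psi\in\Psi_\infty$, $\eta>0$ and $R\in\mathbb N$. By the first paragraph, we can move the thresholds of $\psi$ to $R$ disjoint sets of covariates and obtain $\psi_1,\ldots,\psi_R$ whose conditional expectations are all within $\eta$ of $\E_P[\psi\mid H]$. Here we use that the factors take values in $[0,1]$. The new covariates can be chosen outside any given finite set. The $\psi_i$ are independent given $H$, so their average is within $\eta+R^{-1/2}$ of $\E_P[\psi\mid H]$.

Now approximate $V$ by a finite combination of the $\E_P[\psi\mid H]$, and replace each term by such an average. This gives a finite combination of elements of $\Psi_\infty$ within $\kappa/8$ of $V$. Repeating the construction gives a second one that uses none of the covariates of the first. Both belong to $\K(M/2)$ when $M$ and $p$ are large, and for every $j$, at least one of them belongs to $\K_{-j}(M/2)$.\qed

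\subsection{Proof of Corollary \ref{cor_final}}
We verify Assumption \ref{ass_dense} for almost all loadings and all large $n$, with $\kappa$ not depending on $n$. Assertion (1) is Lemma \ref{lem_dense}.

In case (1), the indicators in $\Psi$ that involve only $X_T$ span a dense subspace of the square integrable functions of $X_T$. This gives assertion (2). For $j\in T$ and any function $u$ that does not involve $x_j$, conditioning on $H$ and on the other covariates gives
$$\E_P(f^0-u)^2\ge\E_P\Big[\prod_{l\in T}\underline c(H,\theta_l)\Big]\int\Big(f^0-\int f^0\,d\mu(x_j)\Big)^2d\mu^s>0.$$
This gives assertion (3).

In case (2), each $f_j^0$ is an $L_2$-limit of step functions whose coefficients have uniformly bounded $\ell_1$-norm. As $M/s\to\infty$, assertion (2) follows. For $j\in T$ and an additive $u$ that does not involve $x_j$, Assumption \ref{ass_add} gives $\E_P(f^0-u)^2\ge\tau_0\|f_j^0\|_{L_2[0,1]}^2$. This gives assertion (3).

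In both cases, $(\E_PY^2)^{1/2}=O(s)=o(M)$. Theorem \ref{thm_select} and dominated convergence yield $\Prob(\hat T=T)\to1$. On this event, the estimators coincide with those that use $T$. Case (2) now follows from Theorem \ref{thm_add}.

In case (1), we apply Theorem \ref{thm_main}. By Lemma \ref{lem_pos}, $\tau$ is bounded below by a positive random variable that does not depend on $n$. The approximation error is at most $\varepsilon_n\prod_{j\in T}\overline c(\theta_j)^{1/2}$, and $w=O_{\Prob}(1)$. Markov's inequality given $P$ completes the proof.\qed

\section{Remaining Proofs}
\subsection{Proof of Lemma \ref{lem_pos}}\label{app_pos}
If $\G_1\subset\G_2$ are $\sigma$-fields, then
\begin{equation}\label{eq_more}
\Var_P(d\mid\G_1)\ge\E_P[\Var_P(d\mid\G_2)\mid\G_1]\ge\E_P[\sd_P(d\mid\G_2)\mid\G_1]^2.
\end{equation}
To bound $\tau$ from below, we may therefore also condition on $H$. The conditional law of $X_T$ is then at least $\prod_{j\in T}\underline c(H,\theta_j)\,\mu^s$, while its law under $P$ is at most $\prod_{j\in T}\overline c(\theta_j)\,\mu^s$. The variance of $d$ is the minimum over $a\in\R$ of the integral of $(d-a)^2$, and this expression is monotone in the measure. Comparing both variances with the variance under $\mu^s$ gives the claim.\qed

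\subsection{Proof of Theorem \ref{thm_linear}}\label{app_linear}
Let $T=\{1\}$ and $q=n^5$, and let $H$ be uniform on $\{-1,1\}^q$. Each covariate is a copy of $H$ in which every coordinate is flipped independently with probability $1/4$. It takes finitely many values, which may be coded as real numbers. Let $\F$ consist of the functions $z\mapsto\pm z_a/2$, $a=1,\ldots,q$. Distinct elements of $\F$ have distance at least $1/\sqrt2$.

In the $a$th model, we set $U=2H_a$ and $f^0(z)=-z_a/2$. The law of $\bX$ does not depend on $a$. The coordinates of $X_1$ are independent with variance $1$, and given $H$ they are independent with variance $3/4$. By \eqref{eq_more}, $\tau\ge\sqrt3/2$.

Let $h_a,z_a\in\{-1,1\}^n$ contain the $a$th coordinates of $H$ and $X_1$ in the sample, and let $A=Q^\top Q/\tr(Q^\top Q)$. In the $a$th model, the residual vectors of $f^0$ and $-f^0$ are $2h_a$ and $2h_a-z_a$. Thus $-f^0$ has a strictly smaller objective than $f^0$ if
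$$V_a=4h_a^\top Az_a-z_a^\top Az_a>0.$$

The pairs $(h_a,z_a)$ are i.i.d.\ over $a$. Both vectors are uniform on $\{-1,1\}^n$, and $\E h_az_a^\top=I_n/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average over $a$ of every monomial of degree at most four in $(h_a,z_a)$ is within $n^{-2}/\log n$ of its mean. Every positive semidefinite $A$ with trace one has $\sum_{i,i'}|A_{ii'}|\le n$, and $\E(\xi^\top A\xi)^2\le3$ for a uniform sign vector $\xi$. Also $|V_a|\le2h_a^\top Ah_a+3z_a^\top Az_a$. On the event above, we therefore have, simultaneously for all such $A$,
$$\frac1q\sum_aV_a\ge1-o(1),\qquad\frac1q\sum_aV_a^2\le75+o(1).$$
By the Cauchy--Schwarz inequality, at least a fraction $1/75-o(1)$ of the $V_a$ are positive. Hence $\Prob(V_a>0)\ge1/100$ for some $a$ when $n$ is large. In the $a$th model, $f^0$ is not a minimizer on this event.\qed

\subsection{Proof of Theorem \ref{thm_lower}}\label{app_lower}
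Let $X$ be uniform on $[0,1]^p$, let $\phi(x)=x-1/2$, and let $H_j=\phi(X_j)+e_j$ with independent standard normal $e_j$. Draw independent uniform signs $\xi_1,\ldots,\xi_p$ once, and let $P$ be the law given $\xi$ of $(X,U)$, where
$$U=p^{-1/2}\sum_{j=1}^p\xi_jH_j.$$
Assumption \ref{ass_exch} holds and $\E_PU^2=13/12$. Let $\F$ consist of the functions $f_\eta=p^{-1/2}\sum_{j\in T}\eta_j\phi(x_j)$ with $\eta\in\{-1,1\}^T$. They are bounded by $1/2$ because $s^2\le p$.

The covariates are independent given $H$. For $d\in\D$, the conditional variance $v=\Var_P(d\mid H)$ therefore satisfies $v\le3\|d\|^2$ and $\E_Pv=c\|d\|^2$. Thus $\E_P\sqrt v\ge c\|d\|/\sqrt3$, and \eqref{eq_more} bounds $\tau$ from below.

Now draw $\eta$ uniformly, set $\eta_j=0$ for $j\notin T$, and put $\zeta=\xi+\eta$. Given $X$, $\xi$ and $\eta$, the response is normal with mean $p^{-1/2}\sum_j\zeta_j\phi(X_j)$ and variance one. The data are therefore independent of $\eta$ given $\zeta$. For $j\in T$, we have $\zeta_j=0$ with probability $1/2$, and in that case $\eta_j$ is a uniform sign given $\zeta$ and the data.

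Let $\tilde c_j$ be the coefficient of $\phi(x_j)$ in the orthogonal projection of $\tilde f$ onto the span of these functions. Then $\Prob(\eta_j\tilde c_j\le0)\ge1/4$. The fraction $R$ of indices $j\in T$ with $\eta_j\tilde c_j\le0$ satisfies $R\le1$ and $\E R\ge1/4$, so $\Prob(R\ge1/8)\ge1/8$. By Bessel's inequality, $\|\tilde f-f_\eta\|^2\ge Rs/(12p)$. The claimed bound thus holds on average over $\eta$, and hence for some $\eta$.\qed

\end{document}
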